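# Recovery of sparse linear classifiers from the responses of an arbitrary population

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixture of linear classifiers, a query vector is labelled by a randomly drawn classifier whose identity stays hidden. Known recovery guarantees assume that the responses come from exactly $\ell$ classifiers. We let the classifier be drawn from an *arbitrary* distribution on the unit sphere of $\mathbb R^n$, and ask for the $\ell$ $k$-sparse vectors that represent this population best in mean squared distance.

We show that $(\ell/\epsilon)^{O(\gamma^{-2}\log(1/\gamma))}\,k\log(en/k)$ non-adaptive queries give a solution within a factor $1+\gamma$ and an additive $\epsilon$ of the best one. There is one further, unavoidable error term, caused by opposite classifiers whose responses cancel. It vanishes for nonnegative classifiers. Independent Gaussian queries achieve the same bound, and designed queries give a constant factor in polynomial time. Conversely, even adaptive algorithms for nonnegative classifiers need $\ell^{\gamma^{-2+o(1)}}$ queries. The optimal exponent of $\ell$ is therefore $\gamma^{-2+o(1)}$.

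## 1 Introduction

A linear classifier is the simplest description of how one person makes yes-or-no decisions. When a group of people answers anonymously, each label comes from an unknown member of a collection of classifiers. This is the *mixture of linear classifiers* studied by Sun, Ioannidis and Montanari [20]. Gandikota, Mazumdar and Pal [7] introduced its query version, where the learner chooses the points to be labelled and must recover $\ell$ hidden $k$-sparse vectors. They motivated the model by recommendation systems and by the ability of mixtures to approximate heterogeneous data. They asked whether recovery is possible without assumptions on the hidden vectors, and how the number of queries must depend on $\ell$.

A mixture that only *approximates* the data is outside the scope of existing guarantees. The users of a service are not copies of $\ell$ individuals. At best they form $\ell$ loose groups of different sizes and widths, together with outliers. We therefore make no assumption on the population, and compete with the best $\ell$ sparse classifiers for it. Each sampled member answers a single query.

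**1-bit compressed sensing.** For $\ell=1$ this problem is well understood. If $g$ is a standard Gaussian vector and $\|\beta\|=1$, then $\mathbb E[g\,\mathsf{sign}\langle g,\beta\rangle]=\sqrt{2/\pi}\,\beta$, an identity that underlies the estimator of Plan and Vershynin [15]. Gaussian queries thus reveal the mean of any population, and its $k$ largest entries give the best sparse representative. For $\ell\ge2$ we need the mean of each cluster, although no response can be attributed to a cluster.

**Mixture of sparse linear classifiers.** Assuming that each vector has a private coordinate, [7] gives $\epsilon$-recovery with $\tilde O(\ell^6k^3+\ell^3k/\epsilon)$ queries in two stages, or $\tilde O(\ell^{\ell+3}k^{\ell+2}/\epsilon)$ queries in one. For recovering only the supports, the assumption was removed in [8, 16], and Li and Mazumdar [14] recently reduced the number of queries under it. Approximate recovery in [16] still needs a structural condition.

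With Gaussian points in place of queries, the algorithms of Chen, De and Vijayaraghavan [4] have superpolynomial cost. Diakonikolas, Kane and Sun [5] showed that this is unavoidable for statistical query algorithms. All these results concern exact finite mixtures.

**Arbitrary populations.** In econometrics our oracle is the random coefficients model of binary choice. It determines only the odd part of the population, and nonparametric estimation rates deteriorate with the dimension [9]. Ge et al. [10] study which moments of a population can be estimated from a few comparisons per voter.

Clustering from limited information has also been studied with richer measurements. Compressive clustering uses Fourier moments [11]. The closest work to our upper bound is that of Chang et al. [3] on locally private clustering in one round. There, each user computes a message that encodes its cell in a hierarchical partition. Our users only report the sign of one homogeneous linear form.

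**Technical take-away.** The algorithms of [7] repeat a query until the number of positive components is known, and then align these counts. A general population has no such counts. Instead we map $\beta$ to the low-dimensional point $x(\beta)=G\beta/\langle u,\beta\rangle$, with $G$ and $u$ Gaussian. An integral identity turns *one* sign query into a nearly unbiased estimate of a vector-valued Fourier coefficient $\mathbb E[\beta e^{\iota\langle\omega,x(\beta)\rangle}]$. This gives the mean of $\beta$ over any soft cell of the $x$-space. Since $x(\beta)=x(-\beta)$, a large cell can look empty while its subcells are heavy. We therefore search every scale separately and show that the remaining cancellation is accounted for by the unavoidable error term.

The outline of refining heavy cells and lifting back from a random projection follows [6, 3]. We also use the prefix search of Kushilevitz and Mansour [13], random Fourier features [17], and hierarchical B-splines [22].

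The lower bound starts from Sherstov's constant-width DNF formulas of nearly linear approximate degree [19]. Each true literal is hidden in a pseudorandom codeword, in the spirit of the pattern matrix method [18]. A secret-sharing scheme correlates the codewords so that additional centers are useful only when the formula is satisfied. An algorithm must then evaluate the formula to know where to place its centers. As in near-neighbor search [1], the exponent produced by dimension reduction turns out to be essentially optimal.

**Organization.** Section 2 states the problem and Section 3 our results. Section 4 develops the tools. Theorems 1 and 2 are proved in Section 5, Theorem 3 in Section 6, and Theorem 4 in Section 7.

## 2 Problem Statement

Let $\mu$, the *population*, be an unknown distribution on the unit sphere of $\mathbb R^n$. On a query $v\in\mathbb R^n$, the oracle draws a fresh $\beta\sim\mu$ and returns $\mathsf{sign}\langle v,\beta\rangle$, where $\mathsf{sign}(0)=+1$. The model of [7] is the case where $\mu$ is uniform on $\ell$ sparse vectors.

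Let $\Sigma_k$ be the set of $k$-sparse unit vectors. A *solution* is a nonempty set $C\subset\Sigma_k$ with $|C|\le\ell$. With $\mathsf{dist}$ denoting Euclidean distance, its cost is
$$\mathsf{cost}(C)=\mathbb E\,\mathsf{dist}(\beta,C)^2=2-2\,\mathbb E\max_{c\in C}\langle c,\beta\rangle .$$
We write $\mathsf{OPT}$ for the least cost of a solution. Members of the population need not be sparse, and $k=n$ is allowed.

Fix $\gamma,\epsilon\in(0,1/2]$. The responses of $\beta$ and $-\beta$ average to a fair coin, and any guarantee must allow for this.

**Definition 1.** A unit vector $\beta$ is *opposed* to $C$ if some $c\in C$ satisfies
$$\langle c,\beta\rangle<0\qquad\text{and}\qquad\|\beta+c\|\le(1+\gamma)\,\mathsf{dist}(\beta,C)+\epsilon .$$
Let $\mathsf{opp}(C)$ be the probability that $\beta\sim\mu$ is opposed to $C$.

Thus an opposed vector is about as close to the reverse of a center as it is to any center.

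**Problem 1 (Agnostic recovery).** Given query access to the oracle, find a solution $\hat C$ such that, for every solution $C$,
$$\mathsf{cost}(\hat C)\le(1+\gamma)\,\mathsf{cost}(C)+20\,\mathsf{opp}(C)+\epsilon. \tag{1}$$

**Remark.** A term of order $\mathsf{opp}(C)$ is necessary for any finite number of queries. Take $n=k=\ell=3$ and a uniformly random unit vector $b$. Let $\mu$ put mass $1-w$ on $e_1$ and mass $w/2$ on each of $\pm b$. The responses are independent of $b$. So with probability at least $11/12$ the output is at distance more than $1/3$ from $b$, and costs at least $w/18$. Yet $C=\{e_1,b,-b\}$ has cost $0$, and $\mathsf{opp}(C)=w$ unless $b$ is within $\epsilon$ of $\pm e_1$.

## 3 Our contributions

**Non-adaptive algorithm.** For each fixed $\gamma$, polynomially many queries suffice for every population.

**Theorem 1.** *There is an algorithm that solves Problem 1 for every $\mu$, with probability at least $1-\epsilon$, using*
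$$(\ell/\epsilon)^{O(\gamma^{-2}\log(1/\gamma))}\;k\log(en/k) \tag{2}$$
*non-adaptive queries. For fixed $\ell,\gamma,\epsilon$ it runs in time $\mathsf{poly}(n)$.*

The factor $k\log(en/k)$ is needed already for one classifier and small constant $\epsilon$. Indeed, each response is one bit, and $\Sigma_k$ contains $\exp(\Omega(k\log(en/k)))$ points at constant mutual distance.

**Polynomial time.** A constant factor can be achieved efficiently in all parameters.

**Theorem 2.** *Let $\gamma=1/2$. There is an algorithm that makes $\mathsf{poly}(\ell/\epsilon)\,k\log(en/k)$ non-adaptive queries and runs in time $\mathsf{poly}(n,\ell,1/\epsilon)$. For every $\mu$, with probability at least $1-\epsilon$, it returns a solution $\hat C$ such that*
$$\mathsf{cost}(\hat C)\le O\big(\mathsf{cost}(C)+\mathsf{opp}(C)\big)+\epsilon\qquad\text{for every solution }C.$$

**Corollary 1.** *Each of the following holds with probability at least $1-\epsilon$.*

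1. *If $\mu$ is supported on nonnegative vectors, Theorem 1 gives $\mathsf{cost}(\hat C)\le(1+\gamma)\mathsf{OPT}+\epsilon$.*
2. *If a solution $C$ has $\|c+c'\|\ge\Delta\ge2\epsilon$ for all $c,c'\in C$, Theorem 2 gives $\mathsf{cost}(\hat C)\le O(\Delta^{-2})\,\mathsf{cost}(C)+\epsilon$.*
3. *Let $\mu$ be uniform on $\beta^1,\dots,\beta^\ell\in\Sigma_k$, with $\|\beta^i+\beta^j\|\ge\Delta$ for all $i,j$. In polynomial time, $\mathsf{poly}(\ell/\epsilon\Delta)\,k\log(en/k)$ non-adaptive queries give a solution with $\mathsf{dist}(\beta^i,\hat C)\le\epsilon$ for all $i$.*

*Proof.* For the first claim, take entrywise absolute values in an optimal $C$. This does not increase its cost and makes $\mathsf{opp}(C)=0$. For the second, an opposed $\beta$ satisfies $\Delta\le\frac52\mathsf{dist}(\beta,C)+\epsilon$, so $\mathsf{opp}(C)\le25\,\mathsf{cost}(C)/\Delta^2$ by Markov's inequality. The third follows from the second with additive error $\min(\epsilon^2/\ell,\Delta/2)$. ∎

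The first case includes the genre preference vectors in the experiments of [7]. When the $\beta^i$ are more than $2\epsilon$ apart, the third is $\epsilon$-recovery in the sense of [7], with no condition on the supports.

**Gaussian queries.** If running time is not a concern, the queries need not be designed.

**Theorem 3.** *Problem 1 can be solved for every $\mu$, with probability at least $1-\epsilon$, from the responses to independent $\mathcal N(0,I_n)$ queries whose number is bounded as in (2).*

**Lower bound.** The exponent of $\ell$ in (2) is optimal up to a factor $\gamma^{-o(1)}$.

**Theorem 4.** *For every $\delta\in(0,1)$ and all sufficiently small $\gamma>0$, the following holds for infinitely many $\ell$, with $n=k=O_{\gamma,\delta}(\log^4\ell)$. Consider any adaptive randomized algorithm that, for every population of nonnegative vectors, returns a solution of cost at most $(1+\gamma)\mathsf{OPT}+\gamma$ with probability at least $2/3$. Its worst-case number of queries is at least $\ell^{\gamma^{-2+\delta}}$.*

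In particular, no algorithm solves Problem 1 with $f(\gamma,\epsilon)\,\mathsf{poly}(\ell,n)$ queries, for any function $f$.

## 4 Preliminaries

It suffices to prove the upper bounds with additive error and failure probability $O(\epsilon)$, because decreasing $\epsilon$ does not increase $\mathsf{opp}$. It also suffices to compete with one solution $C$, fixed in advance, that nearly minimizes the claimed bound. The algorithms do not know $C$.

Running times count operations on real numbers. We use standard concentration inequalities (Hoeffding, bounded differences, sub-Gaussian maxima and Vapnik–Chervonenkis), for which see [2].

Let $\iota=\sqrt{-1}$. For $y\in\mathbb C^n$, let $\|y\|_{(k)}$ be the Euclidean norm of the $k$ entries of largest modulus. This is a norm, it is at most $\|y\|$, and for real $y$ it equals $\max_{c\in\Sigma_k}\langle c,y\rangle$. Put
$$\alpha=\gamma/100,\qquad d=\lceil8\alpha^{-2}\ln(2\ell/\epsilon^2)\rceil,\qquad R=2/\epsilon^2 .$$
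Call a quantity *moderate* if it is at most $(1/\gamma)^{O(d)}=(\ell/\epsilon)^{O(\gamma^{-2}\log(1/\gamma))}$. The numbers $\ell$, $1/\epsilon$ and $d$ are moderate, and so is any fixed polynomial in moderate quantities.

### 4.1 A random chart

Let $G\in\mathbb R^{d\times n}$ have independent $\mathcal N(0,1/d)$ entries, and let $u\sim\mathcal N(0,I_n)$ be independent of $G$. Set
$$x(\beta)=G\beta/\langle u,\beta\rangle .$$
Almost surely this is defined for $\mu$-almost every $\beta$. Inside expectations we write $x$ for $x(\beta)$.

Call a unit vector $\beta$ *typical* if

- $\epsilon^2\le|\langle u,\beta\rangle|\le1/\epsilon$, and
- for each $c\in C$, the singular values of $G$ on $\mathrm{span}(\beta,c)$ lie in $[1-\alpha,1+\alpha]$.

A typical $\beta$ has $\epsilon/2\le\|x(\beta)\|\le R$.

For nonzero vectors let $\mathsf{pd}(y,y')=\min_\pm\big\|y/\|y\|\pm y'/\|y'\|\big\|$. This projective distance is a metric on lines, bounded by $\sqrt2$. For $x\in\mathbb R^d\setminus\{0\}$ define
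$$\rho(x)=\min_{c\in C}\mathsf{pd}(x,Gc),\qquad\lambda(x)=\alpha\|x\|\,(\rho(x)+\epsilon).$$
Let $c(x)\in C$ attain the minimum, and choose $c(0)$ arbitrarily. The number $\lambda(x)$ is the precision to which we need to locate $x$.

We have $\lambda(x)\le2\alpha\|x\|$ and $\mathsf{pd}(x,x')\le2\|x-x'\|/\|x\|$. Hence $\|x'-x\|\le\lambda(x)$ implies
$$\mathsf{pd}(x,x')\le2\alpha(\rho(x)+\epsilon),\qquad(1-2\alpha)^2\le\frac{\lambda(x')}{\lambda(x)}\le(1+2\alpha)^2. \tag{3}$$

**Lemma 1.** *Let $\beta$ be a unit vector and $x=x(\beta)$.*

*(i) The vector $\beta$ is typical with probability at least $1-3\epsilon^2$.*

*(ii) If $\beta$ is typical and $\|p-x\|\le\lambda(x)$, then*
$$\mathsf{pd}(\beta,c(p))\le(1+8\alpha)\rho(x)+5\alpha\epsilon\le(1+\gamma/4)\,\mathsf{dist}(\beta,C)+\epsilon/4 .$$

*(iii) Suppose $\beta$ is not opposed to $C$, and $c\in C$ has $\mathsf{pd}(\beta,c)\le(1+\gamma/4)\,\mathsf{dist}(\beta,C)+\epsilon$. Then $\|\beta-c\|=\mathsf{pd}(\beta,c)$ and $\|\beta-c\|^2\le(1+\gamma)\,\mathsf{dist}(\beta,C)^2+5\epsilon$.*

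*Proof.* (i) Each bound on $|\langle u,\beta\rangle|$ fails with probability at most $\epsilon^2$. On a fixed plane, the singular values of $G$ are within $(\sqrt2+t)/\sqrt d$ of $1$ except with probability $2e^{-t^2/2}$ [21, Corollary 5.35]. Take $t=\alpha\sqrt d/2$ and a union bound over $C$.

(ii) On $\mathrm{span}(\beta,c)$, the map $G$ changes angles by a factor of at most $(1+\alpha)/(1-\alpha)\le1+3\alpha$. Indeed, the derivative of the induced map of circles at $y$ is the product of the singular values divided by $\|Gy\|^2$. Chord length is an increasing concave function of the angle that vanishes at $0$. So $\mathsf{pd}(x,Gc)$ and $\mathsf{pd}(\beta,c)$ also agree within a factor $1+3\alpha$.

By the choice of $c(p)$ and (3),
$$\mathsf{pd}(x,Gc(p))\le\rho(x)+2\,\mathsf{pd}(x,p)\le(1+4\alpha)\rho(x)+4\alpha\epsilon .$$
This gives the first inequality. The second follows from $\rho(x)\le(1+3\alpha)\,\mathsf{dist}(\beta,C)$.

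(iii) If $\langle c,\beta\rangle<0$, then $\mathsf{pd}(\beta,c)=\|\beta+c\|$ and $\beta$ would be opposed. So $\mathsf{pd}(\beta,c)=\|\beta-c\|$. Square the hypothesis and use $\mathsf{dist}(\beta,C)\le2$. ∎

### 4.2 Family of tents

Let $r_i=2^{-i}R$ and $h_i=r_i\sqrt d$, and let $I$ be the least integer with $h_I\le\alpha\epsilon^2/8$. Then $2^I$ and $1/r_I$ are moderate. For typical $\beta$ we have $4h_I\le\lambda(x(\beta))\le h_0$.

Put $\Lambda(y)=\prod_{j\le d}(1-|y_j|)_+$. A *tent* $T=(i,z)$ of level $i\in\{0,\dots,I\}$ is a function
$$T(x)=\Lambda(x/r_i-z),\qquad z\in\mathbb Z^d,\quad\|z\|_\infty\le2^i .$$
Its center is $p_T=r_iz$, and $T(x)>0$ implies $\|x-p_T\|\le h_i$. The tents of one level sum to $1$ on the cube $B=[-R,R]^d$, and to at most $1$ elsewhere.

A ball of radius $\sqrt d$ in $\mathbb R^d$ has volume at most $5^d$. Comparing volumes gives:
$$\text{a ball of radius }Kh_i\text{ contains at most }(5K+5)^d\text{ centers of level }i. \tag{4}$$

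**Lemma 2.** *Given a nonempty set $P\subset\mathbb R^d$ of moderate size, one can compute in moderate time a family $\mathcal T$ of tents, of moderate size, and weights $w_T\in(0,1]$ with the following properties. The sum $\sum_{T\in\mathcal T}w_TT$ equals $1$ on $B$ and is at most $1$ everywhere. Moreover,*
$$T\in\mathcal T,\ T(x)>0\quad\Longrightarrow\quad\|x-p_T\|\le\max\{h_I,\ \tfrac\alpha4\mathsf{dist}(x,P)\}. \tag{5}$$

*Proof.* Start with the $3^d$ tents of level $0$, each with weight $1$. For $i=0,\dots,I-1$, split each current tent of level $i$ with $\mathsf{dist}(p_T,P)\le(1+4/\alpha)h_i$, using the identity
$$\Lambda(y)=\sum_{e\in\{-1,0,1\}^d}2^{-\|e\|_1}\Lambda(2y-e).$$
Merge equal tents, and discard the terms centered outside $B$, which vanish on $B$. The sum is unchanged on $B$ and does not increase elsewhere. Evaluating it at $p_T$ shows that $w_T\le1$. By (4), the number of splits is moderate. Finally, if an unsplit tent of level $i<I$ is positive at $x$, then $\mathsf{dist}(x,P)\ge4h_i/\alpha$. This gives (5). ∎

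Call $\beta$ *resolved* if it is typical and every $T\in\mathcal T$ that is positive at $x=x(\beta)$ has $\|x-p_T\|\le\lambda(x)$.

### 4.3 Estimating the local means

The *local mean* of a tent is $m_T=\mathbb E_\beta[\beta\,T(x)]$. Let $\mathcal F$ be the distribution on $\mathbb R^d$ whose coordinates are independent with the Fejér density $(1-\cos t)/(\pi t^2)$. Its characteristic function is $\Lambda$. Therefore, for $T=(i,z)$,
$$m_T=\mathbb E_{\omega\sim\mathcal F}\big[e^{-\iota\langle\omega,z\rangle}F_i(\omega)\big],\qquad\text{where }F_i(\omega)=\mathbb E_\beta\big[\beta\,e^{\iota\langle\omega,x\rangle/r_i}\big]. \tag{6}$$
Note that $\langle\omega,x\rangle/r_i=\langle a,\beta\rangle/\langle u,\beta\rangle$ for $a=G^{\mathsf T}\omega/r_i$. The following procedure estimates $F_i(\omega)$ from one response. Its parameter $L\ge2$ controls the bias.

> **Algorithm 1: Query$(a,u,L)$**
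> 1. Draw independently $g\sim\mathcal N(0,I_n)$, $\tau$ uniform on $[-L^3,L^3]$, and $\sigma$ with $\ln\sigma$ uniform on $[-\ln L,\ln L]$.
> 2. Query the oracle with $v=a-\tau u+\sigma g$.
> 3. Return $Y=A\,e^{\iota\tau}\,\mathsf{sign}\langle v,\beta\rangle\,g$, where $A=4L^3\ln L/\sqrt{2\pi}$.

**Lemma 3.** *Fix $a$ and a unit vector $\beta$. Then $\mathbb E_{g,\tau,\sigma}Y=\varphi\beta$, where the scalar $\varphi$ satisfies*
$$\mathbb E_u\big|\varphi-e^{\iota\langle a,\beta\rangle/\langle u,\beta\rangle}\big|=O\big((1+|\langle a,\beta\rangle|)^{1/2}L^{-1/3}\big).$$

*Proof.* Write $s=\langle a,\beta\rangle$, $y=\langle u,\beta\rangle$ and $H_\sigma(\tau)=\exp(-(s-\tau y)^2/2\sigma^2)$. The component of $g$ orthogonal to $\beta$ has mean zero and is independent of the response. A one-dimensional Gaussian integral then gives
$$\mathbb E_g[g\,\mathsf{sign}\langle v,\beta\rangle]=\sqrt{2/\pi}\,H_\sigma(\tau)\,\beta,\qquad\text{so}\qquad\varphi=\frac1\pi\int_{1/L}^{L}\frac{d\sigma}{\sigma}\int_{-L^3}^{L^3}e^{\iota\tau}H_\sigma(\tau)\,d\tau .$$
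If the inner integral is extended to all of $\mathbb R$, this expression becomes
$$e^{\iota s/y}\sqrt{\frac2\pi}\int_{1/L}^Le^{-\sigma^2/2y^2}\frac{d\sigma}{|y|}=e^{\iota s/y}\Pr_{\xi\sim\mathcal N(0,1)}\big[1/L\le|y\xi|\le L\big].$$
Averaged over $y\sim\mathcal N(0,1)$, the last probability is at least $1-2L^{-1/2}-L^{-2}$.

It remains to bound the two tails. Since $H_\sigma$ is unimodal, integration by parts gives $|\int_Je^{\iota\tau}H_\sigma\,d\tau|\le4\sup_JH_\sigma$ on every interval $J$. So the tails contribute at most $(16/\pi)\ln L\cdot\sup_{|\tau|\ge L^3}H_L(\tau)$. This supremum is always at most $1$, and is at most $e^{-L^2/2}$ when $|y|\ge(1+|s|)/L$. The latter condition fails with probability at most $\sqrt{(1+|s|)/L}$. ∎

Now take $a=G^{\mathsf T}\omega/r_i$, with $\omega\sim\mathcal F$ independent of $G$ and $u$. Given $\omega$, the variable $\langle a,\beta\rangle$ is Gaussian with standard deviation at most $\|\omega\|/r_I$. Also $\mathbb E\|\omega\|^{1/2}\le d\,\mathbb E|\omega_1|^{1/2}=O(d)$. So for every unit $\beta$,
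$$\mathbb E_{G,u,\omega}\big|\varphi-e^{\iota\langle\omega,x(\beta)\rangle/r_i}\big|\le(\text{moderate})\cdot L^{-1/3}. \tag{7}$$

**Lemma 4.** *Let $1/\eta$ be moderate and $\omega\sim\mathcal F$. For a suitable moderate $L$, the average $\hat F_i(\omega)$ of $(\text{moderate})\cdot k\log(en/k)$ calls to Query$(G^{\mathsf T}\omega/r_i,u,L)$ satisfies*
$$\mathbb E\|\hat F_i(\omega)-F_i(\omega)\|_{(k)}\le\eta,$$
*where the expectation is over $G,u,\omega$ and the calls.*

*Proof.* By (7) and $\|\beta\|_{(k)}\le1$, a moderate $L$ makes the expected norm of the bias at most $\eta/2$. Given $G,u,\omega$, the calls are independent. For real unit $c$ we have $|\langle c,Y\rangle|=A|\langle c,g\rangle|$, so the real and imaginary parts of $\langle c,Y\rangle$ are $O(A)$-sub-Gaussian.

For real vectors, $\|\cdot\|_{(k)}$ is at most twice a maximum of $\binom nk5^k$ such linear forms, obtained from a $1/2$-net on each support. Hence the average of $m$ calls has expected deviation $O(A\sqrt{k\log(en/k)/m})$ from its conditional mean. ∎

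## 5 Non-adaptive Recovery (Proofs of Theorems 1 and 2)

### 5.1 Proofs of the theorems

Call a tent *heavy* if $\|m_T\|_{(k)}\ge\theta$, for a threshold $\theta$ chosen below. We need two lemmas, whose proofs are deferred to Section 5.2. The first finds the heavy tents.

**Lemma 5.** *Let $1/\theta$ and $1/\eta$ be moderate. After $(\text{moderate})\cdot k\log(en/k)$ non-adaptive queries, the following holds with probability at least $1-2\epsilon$.*

*(i) We can list at most $4(I+1)/\theta$ tents that include all the heavy ones.*

*(ii) For every tent $T$, we can compute a real vector $\hat m_T$ with $\|\hat m_T-m_T\|_{(k)}\le\eta$.*

*Each of these computations takes time $(\text{moderate})\cdot\mathsf{poly}(n)$.*

The second shows that refining around heavy tents is enough, despite cancellation. Call $\beta$ *good* if it is typical and not opposed to $C$. Let $\mathsf{bad}$ be the $\mu$-measure of the remaining vectors.

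**Lemma 6.** *There is a moderate $N_0=N_0(\ell,\gamma,\epsilon)$ such that the following holds for $\theta=\epsilon/N_0$. If $P$ contains the origin and the centers of all heavy tents, then for the family of Lemma 2,*
$$\mu\{\beta:\beta\text{ is good and not resolved}\}\le4\,\mathsf{bad}+2\epsilon .$$

Let $N$ be the moderate bound on $|\mathcal T|$ that Lemma 2 gives when $|P|\le1+4(I+1)/\theta$.

> **Algorithm 2: Agnostic Recovery**
> 1. Draw $G$ and $u$. Make the queries of Lemma 5 with $\theta=\epsilon/N_0$ and $\eta=\epsilon/N$.
> 2. Let $P$ consist of the origin and the centers of the listed tents.
> 3. Compute $\mathcal T$ and the weights $w_T$ by Lemma 2, and compute $\hat m_T$ for $T\in\mathcal T$.
> 4. Return a solution maximizing $\mathsf{score}(C')=\sum_{T\in\mathcal T}w_T\max_{c\in C'}\langle c,\hat m_T\rangle$.

*Proof of Theorem 1.* All queries are made in Step 1, and their number is as in (2). By Lemma 1(i), Markov's inequality and Lemma 5, with probability at least $1-5\epsilon$ the atypical vectors have mass at most $\epsilon$ and both conclusions of Lemma 5 hold. Assume this event. Then
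$$\mathsf{bad}\le\mathsf{opp}(C)+\epsilon,\qquad\sum_{T\in\mathcal T}\|\hat m_T-m_T\|_{(k)}\le\epsilon .$$

Put $c_T=c(p_T)$. If $\beta$ is good and resolved, Lemma 1(ii) and (iii) give $\|\beta-c_T\|^2\le(1+\gamma)\,\mathsf{dist}(\beta,C)^2+5\epsilon$ for every $T\in\mathcal T$ that is positive at $x(\beta)$. By Lemma 6 the other vectors have mass at most $5\,\mathsf{bad}+2\epsilon$. Squared distances are at most $4$, so
$$\Gamma:=\sum_{T\in\mathcal T}w_T\,\mathbb E\big[T(x)\|\beta-c_T\|^2\big]\le(1+\gamma)\,\mathsf{cost}(C)+20\,\mathsf{opp}(C)+O(\epsilon). \tag{8}$$

The sum $\sum_Tw_TT(x)$ equals $1$ for typical $\beta$ and always lies in $[0,1]$. Hence
$$\mathsf{score}(C)\ge\sum_Tw_T\langle c_T,m_T\rangle-\epsilon\ge1-\Gamma/2-2\epsilon .$$
On the other hand, every solution $C'$ satisfies
$$\mathsf{score}(C')\le\mathbb E\Big[\max_{c\in C'}\langle c,\beta\rangle\sum_Tw_TT(x)\Big]+\epsilon\le1-\mathsf{cost}(C')/2+2\epsilon .$$
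Thus the output has cost at most $\Gamma+8\epsilon$. Together with (8), this proves (1) after rescaling $\epsilon$.

To carry out Step 4, try all assignments of $\mathcal T$ to $\ell$ groups, of which there are at most $\ell^N$. The best center for a group is found by keeping the $k$ largest entries, in absolute value, of its sum $\sum w_T\hat m_T$ and normalizing. ∎

*Proof of Theorem 2.* For $\gamma=1/2$, moderate means $\mathsf{poly}(\ell/\epsilon)$, so only Step 4 must be replaced. We work on the same event as above.

Let $q_T\in\Sigma_k$ maximize $\langle q,\hat m_T\rangle$, and give it the weight $\hat\nu_T=w_T\|\hat m_T\|_{(k)}$. Let $\nu_T=w_T\mathbb E\,T(x)$. We have
$$\langle q_T,m_T\rangle\ge\langle c_T,m_T\rangle-2\|\hat m_T-m_T\|_{(k)},\qquad w_T\langle c_T,m_T\rangle\le w_T\|m_T\|_{(k)}\le\nu_T .$$
Since $\Gamma=2\sum_T(\nu_T-w_T\langle c_T,m_T\rangle)$, it follows that
$$\sum_Tw_T\,\mathbb E\big[T(x)\|\beta-q_T\|^2\big]\le\Gamma+4\epsilon,\qquad\sum_T|\nu_T-\hat\nu_T|\le\Gamma/2+\epsilon .$$

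Define $\widehat{\mathsf{cost}}(C')=\sum_T\hat\nu_T\,\mathsf{dist}(q_T,C')^2$. By these two bounds and $(a+b)^2\le2a^2+2b^2$, each of $\mathsf{cost}(C')$ and $\widehat{\mathsf{cost}}(C')$ is at most twice the other plus $O(\Gamma+\epsilon)$, for every solution $C'$. Moving each center of $C$ to its nearest $q_T$ multiplies $\widehat{\mathsf{cost}}(C)$ by at most $4$.

Given a finite multiset of points, one can choose in polynomial time at most $\ell$ of them whose sum of squared distances is within a constant factor of the best such choice [12]. Apply this to the points $q_T$, with multiplicities obtained by rounding the weights to multiples of $\epsilon/N$. The chosen centers lie in $\Sigma_k$, and their cost is $O(\mathsf{cost}(C)+\Gamma+\epsilon)$. Now apply (8). ∎

### 5.2 Proofs of Lemma 5 and Lemma 6

*Proof of Lemma 5.* We may assume $\eta\le\theta/4$. Fix a level $i$ and write $y=x(\beta)/r_i$. A *prefix* is a vector $z\in\mathbb Z^j$ with $1\le j\le d$ and $\|z\|_\infty\le2^i$. For $\omega'\in\mathbb R^d$ define
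$$V(z,\omega')=\mathbb E_\beta\Big[\beta\,e^{\iota\langle\omega'_{>j},\,y_{>j}\rangle}\prod_{q\le j}(1-|y_q-z_q|)_+\Big]=\mathbb E_{\omega\sim\mathcal F}\Big[e^{-\iota\langle\omega_{\le j},z\rangle}F_i(\omega_{\le j},\omega'_{>j})\Big],$$
and let $W(z)=\mathbb E_{\omega'\sim\mathcal F}\|V(z,\omega')\|_{(k)}$. These quantities have three properties.

- For $j=d$, we have $V(z,\omega')=m_{(i,z)}$.
- For each $j$, we have $\sum_{z\in\mathbb Z^j}W(z)\le1$, because the products sum to at most $1$.
- If $z$ is a prefix of $z^*\in\mathbb Z^d$, then $m_{(i,z^*)}=\mathbb E_{\omega'}[e^{-\iota\langle\omega'_{>j},z^*_{>j}\rangle}V(z,\omega')]$. Hence $W(z)\ge\|m_{(i,z^*)}\|_{(k)}$.

Draw $\omega^1,\dots,\omega^M,\omega'^1,\dots,\omega'^M$ independently from $\mathcal F$. Each hybrid $(\omega^a_{\le j},\omega'^b_{>j})$ has law $\mathcal F$. For all $i,j,a,b$, estimate $F_i$ at this hybrid by Lemma 4, with expected error $\epsilon\eta/(3(I+1)dM^2)$. By Markov's inequality and a union bound, all errors are at most $\eta/3$ with probability at least $1-\epsilon$. These queries are non-adaptive.

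Define $\hat V(z,\omega'^b)$ by averaging over $\omega^1,\dots,\omega^M$, with $\hat F_i$ in place of $F_i$. Let $\hat W(z)$ be the average of $\|\hat V(z,\omega'^b)\|_{(k)}$ over $b$.

An average of $M$ independent vectors of Euclidean norm at most $1$ has expected distance at most $M^{-1/2}$ from its mean. By bounded differences, this distance exceeds $M^{-1/2}+t$ with probability at most $e^{-Mt^2/2}$. The logarithm of the number of prefixes over all levels is moderate. Apply this bound to both averages and take a union bound. For a moderate $M$, except with a further probability $\epsilon$, all levels, prefixes and $b$ satisfy
$$\|\hat V(z,\omega'^b)-V(z,\omega'^b)\|_{(k)}\le2\eta/3,\qquad|\hat W(z)-W(z)|\le\eta .$$

Taking real parts for $j=d$ proves (ii). For (i), extend prefixes one coordinate at a time, keeping those with $\hat W(z)\ge\theta/2$. Every prefix of a heavy tent is kept. Every kept prefix has $W(z)\ge\theta/4$, so at most $4/\theta$ are kept for each level and length. (The algorithm aborts if this bound is exceeded.) Each prefix has $2^{i+1}+1$ extensions, a moderate number. ∎

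*Proof of Lemma 6.* Call a tent $T$ of level $i$ *critical* if there is a good $\beta$, its *witness*, such that $x=x(\beta)$ satisfies
$$T(x)>0,\qquad\rho(x)<1/4,\qquad\lambda(x)/4<h_i\le\lambda(x)/2 .$$

Let $\beta$ be good and not resolved. Since $0\in P$, (5) forces $\rho(x)<1/4$. There is a level $i$ with $\lambda(x)/4<h_i\le\lambda(x)/2$, and all tents of that level that are positive at $x$ are critical. None of them is heavy, since otherwise $\mathsf{dist}(x,P)\le h_i$ and (5) would make $\beta$ resolved. These tents sum to $1$ at $x$. So the measure we must bound is at most
$$\sum_{T\text{ critical, not heavy}}\mathbb E\big[T(x)\,\mathbf 1_{\beta\text{ good}}\big]. \tag{9}$$

*There are few critical tents.* For a witness, $x$ is within $\|x\|\rho(x)\le4h_i/\alpha$ of one of the segments $\{sGc/\|Gc\|:|s|\le R\}$, $c\in C$. These segments have an $h_I$-net of moderate size, and $p_T$ is within $6h_i/\alpha$ of that net. By (4), the number of critical tents is at most a moderate number, which we call $N_0$.

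*They overlap little.* Suppose $T$ is critical, its witness is at $x$, and $T(x')>0$. Then $\|x'-x\|\le2h_i\le\lambda(x)$, so (3) gives
$$1.9\,h_i\le\lambda(x')\le4.1\,h_i,\qquad\rho(x')\le1/3. \tag{10}$$
For a given $x'$, at most two levels satisfy (10). Hence the critical tents sum to at most $2$ everywhere.

*Good vectors do not cancel within them.* Let $T$ be critical and $c=c(p_T)$. Let $\beta'$ be any good vector such that $T$ is positive at $x'=x(\beta')$. By (10), $\|p_T-x'\|\le h_i\le\lambda(x')$. Lemma 1(ii) and (iii) give
$$\|\beta'-c\|=\mathsf{pd}(\beta',c)\le(1+8\alpha)/3+5\alpha\epsilon\le1,$$
that is, $\langle c,\beta'\rangle\ge1/2$. If $T$ is not heavy, then because $c\in\Sigma_k$,
$$\theta>\langle c,m_T\rangle\ge\tfrac12\,\mathbb E[T(x)\mathbf 1_{\beta\text{ good}}]-\mathbb E[T(x)\mathbf 1_{\beta\text{ not good}}].$$
Summing over these tents bounds (9) by $2\theta N_0+4\,\mathsf{bad}$. ∎

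## 6 Recovery from Gaussian Queries (Proof of Theorem 3)

Algorithm 2 uses one chart for all its queries. If each query has its own chart, the queries become independent Gaussian vectors up to scaling. We can then no longer search for heavy tents, but we can still test any candidate solution.

*Proof of Theorem 3.* Let $\mathcal M\subset\Sigma_k$ be an $\epsilon/4$-net of size at most $\binom nk(12/\epsilon)^k$. Consider a solution $C'\subset\mathcal M$, and use the definitions of Section 4 with $C'$ in place of $C$.

Given $G$, let $P$ be an $h_I$-net of moderate size of the segments $\{sGc/\|Gc\|:|s|\le R\}$, $c\in C'$. Build $\mathcal T$ by Lemma 2. A typical $\beta$ has $\mathsf{dist}(x,P)\le\|x\|\rho(x)+h_I$, so it is resolved by (5). Define
$$S(C')=\mathbb E_{G,u,\beta}\sum_{T\in\mathcal T}w_TT(x)\langle c(p_T),\beta\rangle .$$
By Lemma 1(i), $S(C')\le1-\mathsf{cost}(C')/2+O(\epsilon)$.

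Let $C^\circ\subset\mathcal M$ be obtained by rounding each $c\in C$ to a net point $c^\circ$. Suppose $\beta$ is typical for $C^\circ$ and $T\in\mathcal T$ is positive at $x(\beta)$. Write $c(p_T)=c^\circ$ with $c\in C$. Lemma 1(ii), applied to $C^\circ$, gives
$$\mathsf{pd}(\beta,c)\le(1+\gamma/4)\big(\mathsf{dist}(\beta,C)+\epsilon/4\big)+\epsilon/2 .$$
So Lemma 1(iii), applied to $C$, bounds $\|\beta-c\|^2$ unless $\beta$ is opposed to $C$. Therefore
$$S(C^\circ)\ge1-\tfrac12\big[(1+\gamma)\,\mathsf{cost}(C)+4\,\mathsf{opp}(C)\big]-O(\epsilon).$$
It thus suffices to estimate every $S(C')$ to within $O(\epsilon)$ and return the maximizer.

Draw fresh $G$ and $u$, a uniform level $i$, and $\omega\sim\mathcal F$. Let $Y$ be the output of Query$(G^{\mathsf T}\omega/r_i,u,L)$, and put
$$Z_{C'}=(I+1)\,\mathrm{Re}\sum_{z:\ T=(i,z)\in\mathcal T}w_Te^{-\iota\langle\omega,z\rangle}\langle c(p_T),Y\rangle .$$
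The family $\mathcal T$ depends only on $G$ and $C'$, and has moderate size. So (6) and (7) give $|\mathbb EZ_{C'}-S(C')|\le\epsilon$ for a moderate $L$.

Also $|Z_{C'}|\le(I+1)A|\mathcal T|\sum_{c\in C'}|\langle c,g\rangle|$, so $Z_{C'}$ has moderate sub-Gaussian norm. The same response serves all candidates $C'$, of which there are at most $|\mathcal M|^\ell$. By a union bound, $(\text{moderate})\cdot k\log(en/k)$ independent repetitions estimate every $S(C')$ to within $2\epsilon$, with probability at least $1-\epsilon$.

Finally, given $(i,\omega,\tau,\sigma)$, the query $v$ has law $\mathcal N(0,\varsigma^2I_n)$, where $\varsigma^2=\|\omega\|^2/(dr_i^2)+\tau^2+\sigma^2$. Suppose we are handed a standard Gaussian point $v_0$ and its label. Draw $(i,\omega,\tau,\sigma)$, and then draw $(G,u,g)$ from its Gaussian conditional law given $v=\varsigma v_0$. Scaling does not change the label, so this simulates one repetition exactly. ∎

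## 7 Lower Bound (Proof of Theorem 4)

The notation of this section is independent of Sections 4–6. We use the following theorem of Sherstov.

**Lemma 7** ([19, Theorem 1.2]). *For every $\delta'>0$ there are $s\ge2$ and $\kappa>0$ such that the following holds for all large $t$. There is a DNF formula $f:\{0,1\}^t\to\{0,1\}$ of width at most $s$ that no polynomial of degree less than $D=\lceil\kappa t^{1-\delta'}\rceil$ approximates pointwise within $1/2-1/t$.*

By linear programming duality, there is a function $\psi$ with $\|\psi\|_1=2$ that is orthogonal to all polynomials of degree less than $D$ and has $\langle\psi,f\rangle>1-2/t$. Its positive and negative parts are distributions $\pi_1,\pi_0$ on $\{0,1\}^t$. They give the same expectation to every polynomial of degree less than $D$, and
$$\Pr_{\pi_1}[f=1]\ge1-2/t,\qquad\Pr_{\pi_0}[f=1]\le2/t .$$

Take $\delta'=\delta/6$ and $t=\lceil\gamma^{-2+\delta/3}\rceil$. For small $\gamma$, the number $t$ is large in terms of $s$, and $D/4s\ge\gamma^{-2+\delta}$.

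Index the literals by $[2t]$. Under any assignment exactly $t$ of them are true. By splitting terms, we may assume that $f$ has $M\le(2t)^s$ distinct terms, each a set of exactly $s$ literals. Put
$$J=2t^4,\qquad q=2tM(2tJ)^s .$$
All these numbers are now fixed. Asymptotic notation below refers to an integer parameter $Q\to\infty$.

### 7.1 The populations

**Codewords.** Let $p=\lceil\log^2Q\rceil$. Let $\mathcal D$ be the law of a $p\times p$ matrix that has one entry $p^{-1/2}$ in each row, at independent uniform positions, and zeros elsewhere. We view it as a nonnegative unit vector in $\mathbb R^{p^2}$. Its mean has norm $p^{-1/2}$. With $\zeta=2p^{-1/8}=o(1)$, Hoeffding's inequality gives
$$\Pr_{w\sim\mathcal D}\big[|\langle y,w\rangle|>\zeta\big]\le2e^{-p^{3/4}/2}=Q^{-\omega(1)}\qquad\text{whenever }\|y\|\le1. \tag{11}$$

A *label* is a pair $\lambda=(r,b)\in\mathbb Z_q^M\times[Q]$. There are $H=q^MQ$ labels. Fix a codeword $w_\lambda$ in the support of $\mathcal D$ for each label, so that:

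- **(C1)** $|\langle w_\lambda,w_{\lambda'}\rangle|\le\zeta$ for $\lambda\ne\lambda'$.
- **(C2)** For every $r$ and every affine halfspace, the fraction of $b\in[Q]$ with $w_{(r,b)}$ in the halfspace is within $Q^{-2/5}$ of its probability under $\mathcal D$.

Independent samples from $\mathcal D$ have both properties with probability $1-o(1)$. For (C1) use (11). For (C2) use the Vapnik–Chervonenkis inequality, since halfspaces have VC dimension $p^2+1$.

**Labels of the literals.** Each literal $j$ receives a random label $\lambda_j=(r_j,b_j)$. The $b_j$ are independent and uniform. The coordinates $r_{j,T}$, indexed by the terms $T$, are uniform subject to
$$\sum_{j\in T}r_{j,T}=0\quad\text{in }\mathbb Z_q\qquad\text{for every term }T .$$
Let $S$ be a set of $s$ literals. If $S$ is not a term, then $(\lambda_j)_{j\in S}$ is uniform on all $H^s$ tuples. If $S$ is a term, it is uniform on a set of only $m_*=H^s/q$ tuples. Note that $m_*=\Theta(Q^s)$.

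**The distributions.** For $e\in\{0,1\}$ we define a distribution $\nu_e$ on $E=(\mathbb R^{p^2})^{2t}$. Draw $z\sim\pi_e$ and, independently, the labels. For each literal $j$ let
$$X_j=\begin{cases}w_{\lambda_j}+\xi_j&\text{if }j\text{ is true under }z,\\ w'_j+\xi_j&\text{otherwise.}\end{cases}$$
Here $w'_j\sim\mathcal D$, the noise $\xi_j$ is uniform on $[0,p^{-2}]^{p^2}$, and all of these are independent. Output the nonnegative unit vector $\beta=X/\|X\|$.

Let $\mathbb R^n$ be the orthogonal sum of two copies of $E$, so that $n=4tp^2$, and let $k=n$. The population $\mu^1$ is the even mixture of $\nu_1$ in the first copy and $\nu_0$ in the second. In $\mu^2$ the copies are exchanged.

### 7.2 Proof of the theorem

The first lemma says that a query can hardly distinguish $\nu_0$ from $\nu_1$.

**Lemma 8.** *For large $Q$ and every $v\in E$,*
$$\Big|\Pr_{\nu_1}[\langle v,\beta\rangle\ge0]-\Pr_{\nu_0}[\langle v,\beta\rangle\ge0]\Big|\le4^tQ^{-D/3}.$$

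The second says that only $\nu_1$ rewards additional centers. Let $W\in E$ have block $w_{\lambda_j}$ at each true literal $j$, and zero blocks elsewhere. For real $m\ge1$ define
$$g_e(m)=\sup_{\mathcal C}\ \mathbb E_{\nu_e}\Big(\max_{c\in\mathcal C}\langle c,W\rangle-\sqrt{s-1}\Big)_+,$$
where $\mathcal C$ ranges over families of at most $m$ vectors in the unit ball of $E$. Let $m_0=m_*/(tMJ^s)$.

**Lemma 9.** *The following hold for large $Q$.*

*(i) Fix at most $2Mm_*$ vectors in the unit ball of $E$. Under either $\nu_e$, with probability $1-o(1)$, each of these vectors $c$ satisfies*
$$\langle c,W\rangle\le\sqrt s\,\|c\|+1/t,\qquad\big|\sqrt{2t}\,\langle c,\beta\rangle-\langle c,W\rangle\big|=o(1).$$
*The $o(1)$ terms are uniform over the choice of vectors.*

*(ii) We have $g_0(2Mm_*)\le5/t$, $\ g_1(m_0)\le5/t$, and $g_1(Mm_*)\ge1/(3\sqrt s)$.*

*Proof of Theorem 4.* The ratio $Mm_*/m_0=tM^2J^s$ is at most $t^{O(s)}$. Consider the sequence $m_0,\frac32m_0,(\frac32)^2m_0,\dots$, up to its first member that is at least $Mm_*$. By Lemma 9(ii), some $m\in[m_0,Mm_*)$ in this sequence has
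$$g_1(3m/2)-g_1(m)\ge\vartheta:=\kappa'/\log t,$$
where $\kappa'>0$ depends only on $s$. Set $\ell=\lfloor2m\rfloor$. Then $\ell=\Theta(Q^s)$, so $\ell\to\infty$ and $n=O(\log^4\ell)$.

Write $\mathsf{val}(C)=\sqrt{2t}\,\mathbb E\max_{c\in C}\langle c,\beta\rangle$, so that $\mathsf{cost}(C)=2-2\,\mathsf{val}(C)/\sqrt{2t}$.

*A good solution.* For every set $S$ of $s-1$ literals and every choice of labels on $S$, take the unit vector with blocks $w_{\lambda_j}/\sqrt{s-1}$ on $S$ and zero elsewhere. Do this in both copies. There are $O(Q^{s-1})=o(m)$ such vectors, and one of them always has inner product $\sqrt{s-1}$ with $W$.

In the copy carrying $\nu_1$, add a family that nearly attains $g_1(3m/2)$, scaled up to unit vectors. This uses at most $\ell$ centers in all. By Lemma 9(i), the resulting solution has
$$\mathsf{val}(C)\ge\sqrt{s-1}+\tfrac12g_1(3m/2)-o(1).$$

*An arbitrary solution.* Assign each center of a solution $\hat C$ to the copy in which its projection is longer, breaking ties in favor of the first. Say that $\hat C$ *neglects* a copy if at most $\ell/2\le m$ centers are assigned to it. Every solution neglects at least one copy.

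Suppose $\hat C$ neglects the copy carrying $\nu_1$. The centers assigned to the other copy have projections of norm at most $1/\sqrt2$ on this one. By Lemma 9(i), with probability $1-o(1)$ their inner products with $W$ are all at most $\sqrt{s/2}+1/t\le\sqrt{s-1}+1/t$. Hence
$$\mathsf{val}(\hat C)\le\sqrt{s-1}+\tfrac12\big(g_1(m)+1/t\big)+\tfrac12g_0(\ell)+o(1)\le\sqrt{s-1}+\tfrac12g_1(m)+3/t+o(1).$$
The gap in value is at least $\vartheta/2-3/t-o(1)\ge\vartheta/3$. For small $\gamma$, our choice of $t$ gives
$$\mathsf{cost}(\hat C)-\mathsf{OPT}\ge\frac{2\vartheta}{3\sqrt{2t}}>3\gamma .$$
Since $\mathsf{OPT}\le2$, such a solution violates the required guarantee.

*Counting queries.* A correct algorithm therefore neglects the first copy with probability at most $1/3$ under $\mu^1$, and with probability at least $2/3$ under $\mu^2$. By Lemma 8, the response distributions of any query under $\mu^1$ and $\mu^2$ differ by at most $4^tQ^{-D/3}$. Couple the two executions one query at a time. For large $Q$, the number of queries must be at least
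$$\frac{Q^{D/3}}{3\cdot4^t}\ge\ell^{D/4s}\ge\ell^{\gamma^{-2+\delta}}.\qquad∎$$

### 7.3 Proofs of Lemma 8 and Lemma 9

*Proof of Lemma 8.* The response is the sign of $\langle v,X\rangle$. Condition on $(r_j)_{j\le2t}$, which is independent of $z$. Let $A_j$ be the law of $\langle v_j,w'_j+\xi_j\rangle$, and let $A_j+B_j$ be the law of $\langle v_j,w_{(r_j,b_j)}+\xi_j\rangle$.

We claim that the signed measure $B_j$ has total variation norm $\|B_j\|\le Q^{-1/3}$. This is trivial if $v_j=0$, and otherwise we may scale so that $\|v_j\|=1$. Shifting $\xi_j$ by $hv_j$ changes its density by at most $2|h|p^2\|v_j\|_1\le2|h|p^3$ in $L^1$. So for any measurable $\phi$ with $|\phi|\le1$, the function $y\mapsto\mathbb E\,\phi(y+\langle v_j,\xi_j\rangle)$ is $2p^3$-Lipschitz.

The variables $\langle v_j,w'_j\rangle$ and $\langle v_j,w_{(r_j,b_j)}\rangle$ lie in $[-1,1]$. By (C2), their distribution functions differ by at most $Q^{-2/5}$. Integration by parts gives $|\int\phi\,dB_j|\le4p^3Q^{-2/5}\le Q^{-1/3}$, as claimed.

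Let $\chi_j(z)\in\{0,1\}$ be the value of literal $j$. Given $z$ and the $r_j$, the blocks of $X$ are independent. So the law of $\langle v,X\rangle$ is the convolution of the measures $A_j+\chi_j(z)B_j$. Expanding it gives
$$\sum_{S\subseteq[2t]}\Big(\prod_{j\in S}\chi_j(z)\Big)K_S,$$
where $K_S$ is the convolution of the $B_j$ for $j\in S$ and the $A_j$ for $j\notin S$. Thus $\|K_S\|\le Q^{-|S|/3}$.

The coefficient of $K_S$ is a polynomial in $z$ of degree at most $|S|$. If $|S|<D$, it has the same mean under $\pi_0$ and $\pi_1$. Each of the at most $4^t$ other terms contributes at most $Q^{-D/3}$ to the difference. ∎

*Proof of Lemma 9.* Let $\|c\|\le1$. Call a label $\lambda$ *marked* for block $j$ of $c$ if $|\langle c_j,w_\lambda\rangle|\ge t^{-2}$. Each block has fewer than $J$ marked labels. Otherwise, (C1) would bound the norm of the Gram matrix of $J$ marked codewords by $1+J\zeta$, giving
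$$2=Jt^{-4}\le\sum_\lambda\langle c_j,w_\lambda\rangle^2\le1+J\zeta<2 .$$

Say that $c$ *hits* $j$ if the literal $j$ is true and $\lambda_j$ is marked for block $j$ of $c$. If $c$ hits $h$ literals, the Cauchy–Schwarz inequality gives
$$\langle c,W\rangle\le\sqrt h\,\|c\|+1/t. \tag{12}$$
For a family of at most $m\le2Mm_*$ vectors, union bounds give the following.

- **(a)** Some vector hits $s+1$ literals with probability at most $m(2tJ/Q)^{s+1}=o(1)$. Here we condition on the $r_j$ and use the independence of the $b_j$.
- **(b)** Some vector hits all of a set of $s$ literals that is not a term with probability at most $m(2tJ)^s/H^s\le1/t$.
- **(c)** Some vector hits all the literals of a term with probability at most $\min\{\Pr[f(z)=1],\ mMJ^s/m_*\}$.

The first claim of (i) follows from (12) and (a). For the second, (11) and a union bound show that all $|\langle c_j,w'_j\rangle|$ are at most $\zeta$ with probability $1-o(1)$. Also $\|\xi_j\|\le1/p$, and hence $\|X\|=\sqrt{2t}+o(1)$.

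We turn to (ii). The integrand defining $g_e$ is always at most $\sqrt t$. By (12), it is at most $1+1/t$ if no vector hits more than $s$ literals, and at most $1/t$ if none hits more than $s-1$. Therefore
$$g_e(m)\le2/t+\min\Big\{\Pr_{\pi_e}[f=1],\ mMJ^s/m_*\Big\}+o(1),$$
which gives both upper bounds.

For the lower bound, take each term $T$ and each of its $m_*$ possible label tuples, and form the unit vector with blocks $w_{\lambda_j}/\sqrt s$ on $T$ and zero elsewhere. When $f(z)=1$, one of these $Mm_*$ vectors has inner product $\sqrt s$ with $W$. So
$$g_1(Mm_*)\ge(1-2/t)(\sqrt s-\sqrt{s-1})\ge1/(3\sqrt s).\qquad∎$$

## 8 Conclusion and Open Questions

One anonymous binary response per person is enough to fit a nearly optimal collection of sparse classifiers to any population, up to the loss forced by opposite classifiers. The number of queries is linear in $k\log(en/k)$ and polynomial in $\ell$, and the optimal exponent of $\ell$ is $\gamma^{-2+o(1)}$.

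We have not optimized the constants in the exponents. For exact mixtures with private coordinates, the two-stage algorithm of [7] has a much better dependence on $\ell$, and it also recovers the supports exactly. It is open what the smallest exponent of $\ell$ is for a constant approximation factor.

Our lower bound holds for infinitely many $\ell$ and leaves a factor $\gamma^{-o(1)}$ in the exponent. Is the true exponent $\Theta(\gamma^{-2})$? Finally, our queries are unrestricted real vectors. Obtaining similar guarantees with binary queries, such as the genre indicators used in [7], would bring the results closer to applications.
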